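# The Joint Laws of Closed-Loop Systems: Realization, Directed Information and Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which joint laws can be produced by the signals of a causal feedback loop when each signal is known only up to an invertible re-encoding, so that its division into time samples is lost. We consider finite horizons, at least three blocks and mutually independent exogenous signals. For laws with a positive density with respect to a product measure, on arbitrary standard Borel alphabets, we give a necessary and sufficient condition and find the least possible horizon. This result extends to all networks without two-cycles. Such a law, together with the direction of the loop, determines every directed information in the loop, with a stability bound independent of the alphabets. For non-singular Gaussian laws the condition becomes a determinant test. Finally, we ask whether the same law can be produced with the loop running the other way. For linear Gaussian loops this is always possible, with the same horizon. For almost every finite-alphabet loop of horizon at least two it is impossible, and when it is possible it can take arbitrarily longer.

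## I. Introduction

Massey's directed information [1], [2] is the standard measure of information flow in the presence of feedback; see [6] for a recent survey. For sequences $\xi_i^k=(\xi_i(1),\dots,\xi_i(k))$ and $\xi_j^k$ joined by a path with delay, it is

$$I(\xi_i\to\xi_j)=\sum_{t=1}^{k} I\big(\xi_j(t);\xi_i^{t-1}\,\big|\,\xi_j^{t-1}\big). \tag{1}$$

Mutual information is unchanged when each sequence is passed through an invertible map. Definition (1), in contrast, refers to a clock: it needs to know which part of each signal is available at each time.

Several identities relate the two notions. For two signals of a loop with independent exogenous inputs, the law of Massey and Massey [5] reads

$$I(\xi_i^k;\xi_j^k)=I(\xi_i\to\xi_j)+I(\xi_j\to\xi_i). \tag{2}$$

Derpich, Silva and Østergaard [3] studied loops with four internal signals. Their conservation law [3, Theorem 1] gives

$$I(\xi_i\to\xi_j)=I(\Theta;\xi_j^k), \tag{3}$$

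where $\Theta$ collects the exogenous signals entering outside the path from $\xi_i$ to $\xi_j$. From (3) they obtained closed-loop data-processing inequalities, which were developed further in [4]. For networks, Quinn, Kiyavash and Coleman [7] showed that, under a positivity assumption, directed informations determine the minimal causal factorization. All these results take the clock as given.

With only two signals the clock is indispensable. Any pair of random variables can be generated in either order, so all of the mutual information in (2) can be assigned to either term. The longer loops of [3] raise a question that is trivial for two signals:

*Given only the joint law of the whole signals, can one tell whether it comes from a feedback loop, how much information flows in that loop, and in which direction the loop runs?*

The closest earlier work is in causal inference. Causally conditioned laws are interventional laws [8], and the do-calculus has been extended to cyclic graphs whose vertices are clusters of variables [9], [10]. That work concerns identification within a model assumed to hold, and does not characterize the laws the model can produce. For simultaneous linear Gaussian equations, a directed cycle is not globally identifiable [11], [12], and cycles of scalar linear equations can be reversed [13], [14]. Those models have no delay, and their equations need not be causal in time.

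In this paper we characterize the laws of positive density that a loop can produce (Theorem 1), and make the characterization explicit for Gaussian laws (Theorem 2). We then show that the directed informations are stable functions of such a law (Theorem 3). Theorems 4–6 concern reversal. To our knowledge these results are new.

Three ideas are borrowed. The reduction in Theorem 1 is a relative of Williams' state amalgamation for one-sided shifts [15]. Theorem 4 uses the transposition familiar from backward Markov models [16]. The contrast between Theorems 4 and 5 parallels Weiss' theorem on time reversal of linear processes [17].

Section II describes the model. Section III states the results, and Section IV proves them. Sections V and VI discuss applications and conclusions. Three auxiliary lemmas are in the appendix.

## II. Preliminaries

### A. System Description

Let $G$ be a directed graph without self-loops on a finite set $V$. Write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$. A *system of horizon $k$* on $G$ is given by Borel maps

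$$\xi_v(t)=\mathcal S_{v,t}\big(\xi_{\mathrm{pa}(v)}^{\,t-1},\theta_v\big),\qquad t=1,\dots,k, \tag{4}$$

where the exogenous signals $\theta_v$ are mutually independent. All alphabets are standard Borel, and logarithms are natural.

The *loop* is the graph with $V=\mathbb Z_n$ and $\mathrm{pa}(j)=\{j-1\}$. The *reversed loop* has $\mathrm{pa}(j)=\{j+1\}$. **Unless stated otherwise, $n\ge3$.**

The loops of [3] with independent exogenous signals and constant delays of positive sum fit this model. One computes the $n$ samples of each instant in turn, over $n$ ticks, and pads the signals with constants. By (3), this changes no directed information.

**Definition 1.** Let $P$ be a law on $\prod_v X_v$. A system *realizes* $P$ if there is a random vector $(x_v)_{v\in V}$ of law $P$ such that, for each $v$, $x_v$ and $\xi_v^k$ are almost surely Borel functions of each other. The law $P$ is *regular* if it has a strictly positive density $p$ with respect to a product $\mu=\bigotimes_v\mu_v$ of probability measures.

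Positive probability tables and non-singular Gaussian laws are regular.

### B. Clocks and Causal Kernels

Identities between functions hold $\mu$-almost everywhere, and all σ-fields contain the null sets. For a σ-field $\mathcal B$ on $X_v$, let $E_v^{\mathcal B}$ be conditional expectation under $\mu_v$, acting on coordinate $v$ alone. Let $E_S$ integrate out the coordinates in $S$. Operators on different coordinates commute.

A function $g\ge0$ is *$\mathcal B$-measurable in $v$* if almost all its sections in $x_v$ are $\mathcal B$-measurable. Equivalently, $E_v^{\mathcal B}g=g$. This property is preserved by products, ratios and operators on other coordinates. If it holds for two σ-fields, it holds for their intersection. We write $\sigma_v(g)$ for the smallest σ-field for which it holds. This σ-field is generated by the functions $E_{V\setminus v}(1_D\arctan g)$, where $D$ ranges over Borel sets of the other coordinates.

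**Definition 2.** A *clock* of length $k$ consists of σ-fields $\mathcal F_v^0\subset\dots\subset\mathcal F_v^k$ on each $X_v$, with $\mathcal F_v^0$ trivial. It is *full* if each $\mathcal F_v^k$ is the whole σ-field. Positive functions $f_v(x_{\mathrm{pa}(v)},x_v)$ are *causal* for the clock if $E_vf_v=1$, $f_v$ is $\mathcal F_v^k$-measurable in $v$, and

$$f_v^t:=E_v^{\mathcal F_v^t}f_v\ \text{ is }\mathcal F_u^{t-1}\text{-measurable in }u,\qquad u\in\mathrm{pa}(v),\ 1\le t\le k. \tag{5}$$

By Lemma 2 in the appendix, a regular law has a realization of horizon $k$ if and only if $p=\prod_vf_v$ for a family that is causal for a full clock of length $k$. The clock of a realization is $\mathcal F_v^t=\sigma(\xi_v^t)$. Its *kernels* $f_v$ are the densities of the causally conditioned laws [2] of its blocks.

On the loop, put $F_j\phi(a)=\int f_j(a,b)\phi(b)\,d\mu_j(b)$. For $\phi\ge0$ and $t\geq 1$, (5) gives

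$$\phi\text{ is }\mathcal F_j^t\text{-measurable}\ \Longrightarrow\ F_j\phi\text{ is }\mathcal F_{j-1}^{t-1}\text{-measurable}. \tag{6}$$

Hence $F_{i+1}\cdots F_{i+k}\phi$ is constant for every $\phi\geq 0$.

For $j=i+m$ with $1\le m<n$, let $f_{i\to j}(x_i,x_j)$ be the density of $F_{i+1}\cdots F_j$. Let $p_j$ be the density of $x_j$. Lemma 2 also gives

$$I(\xi_i\to\xi_j)=\mathbb E_P\log\frac{f_{i\to j}(x_i,x_j)}{p_j(x_j)}. \tag{7}$$

## III. Realization, Invariance and Reversal

### A. The Laws That a Loop Can Produce

The last sample of a signal influences no other signal. It should therefore say nothing about the rest of the system once the earlier samples and the input of its block are known. This suggests repeatedly discarding everything that has this property.

**Definition 3.** Let $P$ be regular, and put $N(v)=V\setminus(\{v\}\cup\mathrm{pa}(v))$. Start from $p_{[0]}=p$ and the whole σ-fields $\mathcal A_v^0$, and define

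$$s_{v,\ell}=\frac{p_{[\ell]}}{E_{N(v)}p_{[\ell]}},\qquad 
\mathcal A_v^{\ell+1}=\sigma_v(s_{v,\ell}),\qquad 
p_{[\ell+1]}=\Big(\prod_vE_v^{\mathcal A_v^{\ell+1}}\Big)p_{[\ell]}. \tag{8}$$

The *depth* $\kappa$ of $P$ on $G$ is the least $\ell$ for which every $\mathcal A_v^\ell$ is trivial. It is $\infty$ if there is no such $\ell$.

Each round replaces every signal by its minimal sufficient statistic for the signals in $N(v)$, given its parents. Since $p_{[\ell]}$ is $\mathcal A_v^\ell$-measurable in $v$, we have $\mathcal A_v^{\ell+1}\subset\mathcal A_v^\ell$. The construction uses no clock.

**Theorem 1.** *Let $G$ have no two-cycle, and let $P$ be regular.*

1. *$P$ has a realization of horizon $k$ on $G$ if and only if $\kappa\le k$.*
2. *All realizations of $P$ on $G$, whatever their horizons and encodings, have the same kernels:*
$$f_v=\prod_{\ell=0}^{\kappa-1}\frac{p_{[\ell]}}{E_v^{\mathcal A_v^{\ell+1}}p_{[\ell]}}. \tag{9}$$
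3. *Every realization of horizon $k$ satisfies $\mathcal A_v^{k-t}\subset\sigma(\xi_v^t)$ for all $v,t$. For each $k\ge\kappa$, some realization has equality for all $v,t$.*

A realizable law thus has a canonical clock, in which every piece of information is emitted as late as possible.

**Remark 1.** On finite alphabets, a round merges two letters $b,b'\in X_v$ exactly when $p(b,\cdot)/p(b',\cdot)$ depends only on $x_{\mathrm{pa}(v)}$. After at most $\sum_v(|X_v|-1)$ rounds nothing more changes. Realizability, the least horizon and the kernels are therefore found with polynomially many arithmetic operations in the size of the table.

For Gaussian laws on the loop, the reduction can be replaced by one determinant. Let $P=\mathcal N(0,J^{-1})$ on $\prod_j\mathbb R^{d_j}$. Call $J$ *cyclic* if $J_{ij}=0$ unless $i-j\in\{0,\pm1\}$ modulo $n$. For cyclic $J$, define $J(z)$ by the blocks

$$J(z)_{jj}=J_{jj},\qquad J(z)_{j,j-1}=zJ_{j,j-1},\qquad J(z)_{j-1,j}=z^{-1}J_{j-1,j},$$

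all other blocks being zero.

**Theorem 2.** *A non-singular Gaussian law $\mathcal N(0,J^{-1})$ is realizable on the loop if and only if $J$ is cyclic and $\det J(z)$ does not depend on $z$.*

*In that case $J(z)^{-1}=\sum_mC_mz^m$ is a Laurent polynomial, and $\kappa=\min\{m\geq 0:C_m=0\}$. Horizon $\kappa$ is attained with linear blocks, linear encodings and Gaussian exogenous signals. In every realization, for $j=i+m$ with $1\le m<n$,*

$$I(\xi_i\to\xi_j)=\frac12\log\frac{\det\,(J^{-1})_{jj}}{\det\,(C_0-C_mC_0^{-1}C_m^{\mathsf T})_{jj}}. \tag{10}$$

The necessity of the condition holds even when non-linear blocks and encodings are allowed.

### B. Directed Information Without a Clock

Equations (7) and (9) give the following.

**Corollary 1.** *All realizations of a regular law on the loop have the same directed informations $I(\xi_i\to\xi_j)$.*

By (3), the law of the internal signals then also determines the mutual information $I(\Theta;\xi_j^k)$ with the unobserved inputs. Any three signals of a longer loop form a three-block loop. So for a given pair $i,j$, it suffices that $(x_i,x_j,x_l)$ be regular for one further index $l$.

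The reduction (8) tests exact equalities, so Corollary 1 might seem fragile. The next result shows that it is stable under multiplicative perturbations.

**Theorem 3.** *Let $P$ be regular and realized on the loop with horizon $k$. Let $P'$ be realized on the loop with any horizon, and suppose $|\log(dP'/dP)|\le\varepsilon$. Then, for $j=i+m$ with $1\le m<n$,*

$$\big|\log(f'_{i\to j}/f_{i\to j})\big|\le4(k+m)\varepsilon. \tag{11}$$

*If $I=I(\xi_i\to\xi_j)$ is finite and $I'$ is its counterpart for $P'$, then*

$$|I'-I|\le4(k+n)\varepsilon+(e^{\varepsilon}-1)(I+1). \tag{12}$$

**Remark 2.** Corollary 1 fails for $n=2$, as noted in Section I. It also fails without regularity. Let all $x_j$ equal one fair bit, generated in one block and relayed by the others. Then $I(\xi_1\to\xi_2)$ is $\log2$ if the bit starts in block 1, and $0$ if it starts in block 2. Making the relays slightly noisy shows that closeness in total variation cannot replace the hypothesis of Theorem 3.

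**Remark 3.** A Bayesian network whose variables are grouped into clusters is a system (4) on the cluster graph, with one variable emitted per tick. By part 2 of Theorem 1, the non-identifiability criterion of [9, Theorem 5] therefore needs an exception for unconfounded cycles of three or more clusters.

### C. Running the Loop Backwards

A Markov chain can be generated from either end. We call a system on the loop *reversible* if the law of its trajectories is realizable on the reversed loop.

**Theorem 4.** *Every loop of horizon $k$ with finite-dimensional signals, linear blocks and independent centered Gaussian exogenous signals is reversible with horizon $k$. The law may be singular. The reversed system can be taken linear and Gaussian, with linear encodings.*

With Theorem 2, this shows that a non-singular Gaussian law has the same depth in both directions. On finite alphabets both conclusions fail.

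**Theorem 5.**

1. *Fix $k\ge2$ and finite sample alphabets, each with at least two letters. For Lebesgue-almost every choice of the transition probabilities $K_{j,t}(\xi_j(t)\mid\xi_j^{t-1},\xi_{j-1}^{t-1})$, the loop is not reversible with any horizon. Moreover, $\mathcal A_j^{k-t}=\sigma(\xi_j^t)$ for all $j,t$.*
2. *For every $m\ge2$, some regular law on finite alphabets has depth $2$ on the loop and depth $m$ on the reversed loop.*

For a generic finite loop, then, the law alone reveals the direction of the feedback. It also reveals which trajectories share their first $t$ samples.

When reversal is possible, the flows in the two directions are related by a closed-loop counterpart of the symmetry of mutual information. Cascade independent copies of the $k$ blocks ending with block $j$, in open loop. By (6), the output has a law $\pi_j$ that does not depend on the input.

**Theorem 6.** *Let a regular law $P$, with marginals $P_j$, be realized by $\xi$ on the loop and by $\xi^*$ on the reversed loop. Then, for $i\ne j$,*

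$$I(\xi_i\to\xi_j)+D(P_j\|\pi_j)=I(\xi_j^*\to\xi_i^*)+D(P_i\|\pi_i). \tag{13}$$

## IV. Proofs

**Proof of Theorem 1.** *Necessity and uniqueness.* Take a realization of horizon $k$, with clock $\mathcal F$ and kernels $f$. Put $f_{v,\ell}=E_v^{\mathcal A_v^\ell}f_v$. We prove the following by induction on $\ell\le k$:

- (a) $\mathcal A_v^\ell\subset\mathcal F_v^{k-\ell}$ for all $v$;
- (b) $p_{[\ell]}=\prod_vf_{v,\ell}$;
- (c) the family $(f_{v,\ell})_v$ is causal for the clock $\mathcal H_v^t=\mathcal F_v^t\cap\mathcal A_v^\ell$, $0\le t\le k-\ell$.

These hold for $\ell=0$. Assume them for some $\ell<k$, and fix $u\in V$. Put $C=\mathrm{ch}(u)$. Since $G$ has no two-cycle, $C\subset N(u)$. Write

$$p_{[\ell]}=f_{u,\ell}\,q\,r,\qquad q=\prod_{c\in C}f_{c,\ell}.$$

Here $r$ does not involve $x_u$, and $f_{u,\ell}$ does not involve $x_{N(u)}$. By (c) and Lemma 1, $E_Cq=1$. Therefore

$$s_{u,\ell}=\frac{qr}{E_{N(u)}(qr)},\qquad q=\frac{s_{u,\ell}/r}{E_C(s_{u,\ell}/r)}.$$

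The second identity holds because $E_{N(u)}(qr)$ does not involve $x_C$. Together they give

$$\mathcal A_u^{\ell+1}=\sigma_u(q). \tag{14}$$

By (c), $q$ is $\mathcal H_u^{k-\ell-1}$-measurable in $u$. This proves (a) for $\ell+1$.

Formula (21) of Lemma 1 recovers each $f_{c,\ell}$ from $q$ without operating on coordinate $u$. So every factor in (b) other than $f_{u,\ell}$ is $\mathcal A_u^{\ell+1}$-measurable in $u$. Consequently

$$\frac{p_{[\ell]}}{E_u^{\mathcal A_u^{\ell+1}}p_{[\ell]}}=\frac{f_{u,\ell}}{f_{u,\ell+1}}. \tag{15}$$

This measurability holds for every $u$ and survives operators on other coordinates. Applying the operators $E_u^{\mathcal A_u^{\ell+1}}$ one at a time thus proves (b) for $\ell+1$.

For (c), put $\mathcal K_v^t=\mathcal H_v^t\cap\mathcal A_v^{\ell+1}$. By (a), $\mathcal K_v^{k-\ell-1}=\mathcal A_v^{\ell+1}$. Moreover,

$$E_v^{\mathcal K_v^t}f_{v,\ell+1}=E_v^{\mathcal K_v^t}f_{v,\ell}=E_v^{\mathcal K_v^t}E_v^{\mathcal H_v^t}f_{v,\ell}.$$

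For $u\in\mathrm{pa}(v)$, the middle expression is $\mathcal A_u^{\ell+1}$-measurable in $u$, and the last is $\mathcal H_u^{t-1}$-measurable in $u$. The function is therefore $\mathcal K_u^{t-1}$-measurable in $u$. This completes the induction.

Statement (a) gives $\kappa\le k$ and the inclusion in part 3. Since $f_{v,\kappa}=E_vf_v=1$, multiplying (15) over $\ell<\kappa$ gives (9).

*Sufficiency.* Suppose $\kappa\le k$, and put $g_{v,\ell}=p_{[\ell]}/E_v^{\mathcal A_v^{\ell+1}}p_{[\ell]}$. This function is $\mathcal A_v^\ell$-measurable in $v$, and $E_v^{\mathcal A_v^{\ell+1}}g_{v,\ell}=1$. We need two further properties.

First, $p_{[\ell]}=s_{v,\ell}\,E_{N(v)}p_{[\ell]}$, and $s_{v,\ell}$ is $\mathcal A_v^{\ell+1}$-measurable in $v$. It cancels from $g_{v,\ell}$, which therefore involves only $x_v$ and $x_{\mathrm{pa}(v)}$.

Second, let $u\in\mathrm{pa}(v)$. Then $v\in N(u)$, so $E_{N(u)}p_{[\ell]}$ does not involve $x_v$. It follows that

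$$g_{v,\ell}=s_{u,\ell}\big/E_v^{\mathcal A_v^{\ell+1}}s_{u,\ell},$$

which is $\mathcal A_u^{\ell+1}$-measurable in $u$.

The function $\rho=p_{[\ell]}/\prod_vg_{v,\ell}$ is thus $\mathcal A_u^{\ell+1}$-measurable in every $u$, since $p_{[\ell]}/g_{u,\ell}$ and all $g_{v,\ell}$ with $v\ne u$ are. Applying all the operators $E_u^{\mathcal A_u^{\ell+1}}$ to $p_{[\ell]}=\rho\prod_vg_{v,\ell}$ gives $p_{[\ell+1]}=\rho$. As $p_{[k]}=1$, we obtain

$$p=\prod_vf_v,\qquad f_v=\prod_{\ell<k}g_{v,\ell}.$$

For the full clock $\mathcal F_v^t=\mathcal A_v^{k-t}$ we have $f_v^t=\prod_{k-t\le\ell<k}g_{v,\ell}$, which satisfies (5). Lemma 2 provides a realization with this clock. ∎

**Proof of Theorem 2.** Call a block matrix $A$ a *loop matrix* if its only non-zero blocks are $A_{j,j-1}=:A_j$.

*Necessity.* Take each $\mu_j$ standard Gaussian, and suppose $P$ is realized with horizon $k$. If $p_{[\ell]}\mu$ is a non-singular centered Gaussian law, then $s_{j,\ell}$ is a Gaussian conditional density. It has fixed covariance and a mean of the form $Bx_j+B'x_{j-1}$. Hence $\mathcal A_j^{\ell+1}=\sigma(Bx_j)$, and $p_{[\ell+1]}\mu$ is again a non-singular centered Gaussian law.

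By induction and (9), each $f_j$ is a constant times the exponential of a quadratic form. Thus

$$f_j(x_{j-1},\cdot)\,\mu_j=\mathcal N(A_jx_{j-1},M_j^{-1})$$

for some $A_j$ and some $M_j>0$. Apply (6) to the positive and negative parts of linear functions. It shows that $A_{i+k}\cdots A_{i+1}x_i$ is constant, so $A^k=0$.

With $M=\mathrm{diag}(M_j)$, the identity $p=\prod_jf_j$ gives $J=(I-A^{\mathsf T})M(I-A)$. So $J$ is cyclic. Since $n\ge3$, the three block diagonals are distinct, and

$$J(z)=(I-z^{-1}A^{\mathsf T})M(I-zA). \tag{16}$$

As $A$ is nilpotent, $\det J(z)=\det M$.

*Sufficiency.* On $|z|=1$ the matrix $J(z)$ is Hermitian and non-singular, and $J(1)>0$. By continuity it is positive definite on the whole circle.

We use the matrix Fejér–Riesz theorem [18]. A matrix Laurent polynomial of degree at most one that is positive definite on the unit circle equals $R(z)^*R(z)$ there, where $R(z)=R_0+zR_1$ is invertible on the closed unit disc. The factor $R$ is unique up to a constant unitary matrix on the left.

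Hence there is a unique pair $(M,A)$, with $M>0$ and $A$ of spectral radius less than one, such that

$$J(z)=(I-zA)^*M(I-zA),\qquad |z|=1.$$

The coefficients of $J(z)$ are real, so uniqueness makes $M$ and $A$ real.

Let $\omega=e^{2\pi\mathrm i/n}$ and $U=\mathrm{diag}(\omega^jI_{d_j})$. Then $UJ(z)U^{-1}=J(\omega z)$, so uniqueness gives $UMU^{-1}=M$ and $UAU^{-1}=\omega A$. That is, $M$ is block diagonal and $A$ is a loop matrix.

The polynomial $\delta(z)=\det(I-zA)$ has $\delta(0)=1$ and constant modulus on the circle. If it had degree $d\ge1$, its leading coefficient would be a non-zero Fourier coefficient of $|\delta|^2$ at frequency $d$. So $\delta\equiv1$, and $A$ is nilpotent. The solution of $x=Ax+w$ with $w\sim\mathcal N(0,M^{-1})$ has law $P$. By Lemma 3 it is realized linearly with any horizon $k$ for which $A^k=0$.

*The formulas.* Inverting (16) gives

$$C_m=A^m\Gamma\quad(m\ge0),\qquad\Gamma=\sum_{b\ge0}A^bM^{-1}(A^{\mathsf T})^b>0.$$

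Thus $A^k=0$ if and only if $C_k=0$. With the two preceding parts, this determines $\kappa$.

The kernel $f_{i\to j}$ is Gaussian, with mean $A_j\cdots A_{i+1}x_i$ and covariance

$$Q=\Big(\sum_{b<m}A^bM^{-1}(A^{\mathsf T})^b\Big)_{jj}=(C_0-C_mC_0^{-1}C_m^{\mathsf T})_{jj}.$$

Under $P$ the vector $w=(I-A)x$ has covariance $M^{-1}$. So the residual $x_j-A_j\cdots A_{i+1}x_i=(\sum_{b<m}A^bw)_j$ also has covariance $Q$. Substitution in (7) gives (10). ∎

**Proof of Theorem 3.** Put $g_j=\log(f_j'/f_j)$, with finite Borel versions. Then

$$\Big|\sum_jg_j(x_{j-1},x_j)\Big|\le\varepsilon\quad\text{a.e.} \tag{17}$$

By Fubini's theorem, there is a point $o$ with the following property. For every $j$ and almost every $(a,b)$, (17) holds at the two points obtained from $o$ by replacing $(o_{j-1},o_j)$ with $(a,b)$ and with $(o_{j-1},b)$.

These two points differ only in coordinate $j-1$. Since $n\ge3$, their coordinate $j-2$ is $o_{j-2}$. Put $h_j(b)=g_j(o_{j-1},b)$ and subtract the two sums. This gives

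$$\big|g_j(a,b)-h_j(b)+h_{j-1}(a)-h_{j-1}(o_{j-1})\big|\le2\varepsilon.$$

For any $m\ge1$, let $f^{(m)}$ and $f'^{(m)}$ be the densities of $F_{i+1}\cdots F_{i+m}$ and $F'_{i+1}\cdots F'_{i+m}$. The intermediate functions $h$ cancel in the composition. Hence

$$f'^{(m)}(a,b)=f^{(m)}(a,b)\exp\big(h_{i+m}(b)-h_i(a)+c+\eta(a,b)\big),\qquad|\eta|\le2m\varepsilon, \tag{18}$$

for a constant $c$ depending on $i$ and $m$.

Take $m=k$ and integrate over $b$. The left side gives $1$. By (6), $F_{i+1}\cdots F_{i+k}e^{h_{i+k}}$ is a constant, which must then be finite and positive. So each $h_i$ lies within $2k\varepsilon$ of a constant.

Now take $m<n$. For almost every fixed $a$, (18) shows that $\log(f'_{i\to j}/f_{i\to j})$ ranges over an interval of length at most $4(k+m)\varepsilon$. Both densities integrate to one in $b$, so the closure of that interval contains $0$. This proves (11). The argument used only that the $f'_j$ are positive, integrate to one in $x_j$, and have product $p'$.

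Let $\imath=\log(f_{i\to j}/p_j)$, and define $\imath'$ likewise. By (11) and $|\log(p_j'/p_j)|\le\varepsilon$,

$$|\imath'-\imath|\le4(k+n)\varepsilon.$$

The pair $(x_i,x_j)$ has density $f_{i\to j}f_{j\to i}$, so $\mathbb E_Pe^{-\imath}=1$. Since $\max(y,0)\le e^{y-1}$, this gives $\mathbb E_P|\imath|\le I+2/e$. Finally,

$$|I'-I|\le\mathbb E_{P'}|\imath'-\imath|+(e^\varepsilon-1)\,\mathbb E_P|\imath|,$$

which yields (12). ∎

**Proof of Theorem 4.** Stack each trajectory into a vector $x_j$. Then $x=Ax+w$, where $A$ is a loop matrix and $w$ is Gaussian with block-diagonal covariance $W$. Each $A_j$ is strictly lower triangular in time, so $A^k=0$.

The matrix $\Gamma=\sum_{b\ge0}A^bW(A^{\mathsf T})^b$ is block diagonal and satisfies $\Gamma=A\Gamma A^{\mathsf T}+W$. Its range is $A$-invariant, and contains $w$ and $x$ almost surely. Restrict each signal to the range of $\Gamma_{jj}$, and choose coordinates there so that $\Gamma=I$.

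Then $W=I-AA^{\mathsf T}\ge0$, so $\|A\|\le1$. Hence $W^*=I-A^{\mathsf T}A$ is also a block-diagonal covariance. The identity

$$I-AA^{\mathsf T}=(I-A)+(I-A^{\mathsf T})-(I-A)(I-A^{\mathsf T})$$

gives

$$\mathrm{Cov}(x)=(I-A)^{-1}W(I-A^{\mathsf T})^{-1}=(I-A)^{-1}+(I-A^{\mathsf T})^{-1}-I. \tag{19}$$

The right side is unchanged when $A$ and $A^{\mathsf T}$ are exchanged. So the solution of $x^*=A^{\mathsf T}x^*+w^*$, with $w^*\sim\mathcal N(0,W^*)$, has the same law as $x$. The matrix $A^{\mathsf T}$ is a loop matrix for the reversed loop, and $(A^{\mathsf T})^k=0$. Lemma 3 completes the proof. ∎

**Proof of Theorem 5.** Take each $\mu_j$ uniform.

*Part 1.* We may assume that all transition probabilities are positive. Consider the reduction on the reversed loop. Its first round merges trajectories $b\ne b'$ of signal $j$ only if $p(b,\cdot)/p(b',\cdot)$ depends on $x_{j+1}$ alone. Since $j-1\ne j+1$, this requires

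$$f_j(a,b)f_j(a',b')=f_j(a,b')f_j(a',b)\quad\text{for all }a,a'. \tag{20}$$

Choose $a,a'$ with different first samples. Then (20) is a polynomial equation in the transition probabilities, and it does not hold identically. To see this, make every row uniform except $K_{j,k}(\cdot\mid b^{k-1},a^{k-1})$. In that row, raise the weight of $b(k)$ and lower all the others. Since $k\ge2$, we get $f_j(a',b)=f_j(a',b')$ and $f_j(a,b)>f_j(a,b')$.

Outside a finite union of null sets, therefore, no letters merge. The depth on the reversed loop is then infinite, and Theorem 1 excludes every realization on it.

For the clock, assume also that the rows of each $K_{j,t}$ are pairwise distinct. This too holds almost everywhere. Suppose $\mathcal A_j^{k-t}=\sigma(\xi_j^t)$ for all $j$, as is true for $t=k$. By (14), $\mathcal A_j^{k-t+1}=\sigma_j(f_{j+1}^t)$. The function $f_{j+1}^t$ depends on $x_j$ only through $\xi_j^{t-1}$. Distinct values of $\xi_j^{t-1}$ give distinct sections, because a section determines the corresponding rows of $K_{j+1,t}$. Hence $\mathcal A_j^{k-t+1}=\sigma(\xi_j^{t-1})$, and downward induction on $t$ proves the claim.

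*Part 2.* Let $X_j=\{-1,0,1\}^m$ and $\chi(y)=|y|-\tfrac23$. Define

$$f_j(a,b)=\prod_{l=1}^{m-1}\big(1+\chi(a_l)\,b_{l+1}\big),\qquad p=\prod_jf_j(x_{j-1},x_j).$$

Each $f_j$ is positive and integrates to one in either argument.

It depends on $a$ only through the absolute values $|a_l|$, and its average over the signs of $b$ is $1$. So the family is causal for the clock that reveals all absolute values at time 1 and all signs at time 2. In particular, $p$ is a probability density by Lemma 1. The kernels depend on their inputs, so by part 2 of Theorem 1 horizon 1 is impossible. The depth on the loop is $2$.

Now read $f_j$ as a kernel from $b=x_j$ to $a=x_{j-1}$. The family is causal on the reversed loop for the clock that reveals coordinates $m,m-1,\dots,1$ in that order. So the reversed depth is at most $m$.

By Theorem 1, any reversed realization, of horizon $k'$ say, has these kernels. For $l<m$,

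$$\int\chi(a_l)f_j(a,b)\,d\mu_{j-1}(a)=\tfrac29\,b_{l+1}.$$

By (6) for the reversed loop, if coordinate $l$ of $x_{j-1}$ is measurable at time $t$, then coordinate $l+1$ of $x_j$ is measurable at time $t-1$. Coordinate 1 is measurable at time $k'$, and no coordinate is measurable at time 0. Hence $k'\ge m$. ∎

**Proof of Theorem 6.** Write $\pi_j$ also for its density, which is positive. By (6), a cascade of $k+1$ blocks ending with block $j$ also has output law $\pi_j$. Hence

$$\int\pi_{j-1}(a)f_j(a,b)\,d\mu_{j-1}(a)=\pi_j(b).$$

The functions $\pi_{j-1}(a)f_j(a,b)/\pi_j(b)$ therefore integrate to one in $a$, and their product around the loop is $p$.

Apply the proof of (11) on the reversed loop, with $\varepsilon=0$ and with these functions as the primed family. It shows that they are the kernels of $\xi^*$. Composing them gives

$$f^*_{j\to i}/\pi_i=f_{i\to j}/\pi_j.$$

Take logarithms and expectations under $P$, and use (7). This gives (13). The expectations can be split because each information density and each log-likelihood ratio has an integrable negative part. ∎

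## V. Potential Applications

Signals in a loop are sometimes recorded through unknown interleavers or invertible transforms, or by devices without a common time base. Suppose whole records from repeated trials can be matched. For a regular law and a known direction, Corollary 1 shows that the directed informations remain identifiable once a third signal is recorded. Theorem 3 bounds the error of any fitted loop model whose law is multiplicatively close to the true one. We have not studied sample complexity.

Theorem 1 also solves a distributed sampling problem. Processors on a one-way ring have private randomness, and each must emit an invertible encoding of its own coordinate of a regular target law. The theorem says when this can be done and gives the exact number of rounds. By Theorem 5, that number can be 2 in one direction and arbitrarily large, or infinite, in the other.

Theorem 4 limits what can be inferred in linear Gaussian systems. No statistic that is invariant under invertible re-encodings of the individual signals can establish the direction of the feedback.

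## VI. Conclusions

For loops with at least three blocks and independent exogenous signals, a regular law is realizable exactly when an explicit reduction by sufficient statistics makes every signal trivial. The same reduction gives the least horizon, the kernels and all the directed informations. The direction of the loop is generically determined by the law on finite alphabets with horizon at least two. It is never determined for linear Gaussian loops.

We have not characterized the realizable laws that are not regular. Remark 2 shows that their directed informations need not be unique.

## VII. Appendix

**Lemma 1.** *On any graph, let $f$ be causal for a clock of length $k$. For $S\subset V$, put $f_S=\prod_{v\in S}f_v$ and $E_S^t=\prod_{v\in S}E_v^{\mathcal F_v^t}$. Then $E_S^tf_S=\prod_{v\in S}f_v^t$. In particular, $E_Sf_S=1$. For $c\in S$,*

$$\frac{f_c^t}{f_c^{t-1}}=\frac{E_c^tE_{S\setminus c}^{t-1}f_S}{E_S^{t-1}f_S},\qquad f_c=\prod_{t=1}^k\frac{f_c^t}{f_c^{t-1}}. \tag{21}$$

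*Proof.* The first claim holds for $t=k$. In $\prod_{v\in S}f_v^t$, every factor except $f_u^t$ is $\mathcal F_u^{t-1}$-measurable in $u$. This remains true when some factors $f_v^t$ are replaced by $f_v^{t-1}$. So applying $E_u^{t-1}$ just replaces $f_u^t$ by $f_u^{t-1}$. Doing this for all $u\in S$ gives the downward induction step. Doing it for all $u\in S\setminus c$ gives the first identity in (21). The second telescopes, since $f_c^0=1$. ∎

The next lemma is the usual causal factorization [2], [7], written in terms of σ-fields.

**Lemma 2.** *A regular law has a realization of horizon $k$ with a given full clock if and only if $p=\prod_vf_v$ for a family causal for that clock. On the loop, (7) holds.*

*Proof.* Consider a system (4). We claim that, given all samples up to time $t$, the $\theta_v$ are independent, and the conditional law of $\theta_v$ depends only on $(\xi_v^t,\xi_{\mathrm{pa}(v)}^t)$; compare [3, Lemma 1]. This follows by induction on $t$. Given the past, each new sample $\xi_v(t)$ is a function of $\theta_v$ alone, and that function is selected by $\xi_{\mathrm{pa}(v)}^{t-1}$.

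It follows that the samples at time $t$ are independent given the past. The conditional law of $\xi_v(t)$ depends only on $(\xi_v^{t-1},\xi_{\mathrm{pa}(v)}^{t-1})$.

Suppose the system realizes a regular law. Let $e_{v,t}$ be the density of this conditional law with respect to the law of $\xi_v(t)$ given $\xi_v^{t-1}$ under $\mu_v$. It is a positive function of $(\xi_v^t,\xi_{\mathrm{pa}(v)}^{t-1})$, and $E_v^{t-1}e_{v,t}=1$. The chain rule gives $p=\prod_{v,t}e_{v,t}$. The kernels $f_v=\prod_te_{v,t}$ satisfy $f_v^t=\prod_{\tau\le t}e_{v,\tau}$, so they are causal.

Conversely, let $p=\prod_vf_v$ be causal for a full clock. Choose a Borel function $\xi_v(t)$ of $x_v$ that generates $\mathcal F_v^t$ up to null sets, with $\xi_v(k)=x_v$. By Lemma 1,

$$E_V^tp\big/E_V^{t-1}p=\prod_vf_v^t/f_v^{t-1}.$$

So the samples at time $t$ are independent given the past, and the law of $\xi_v(t)$ depends only on the pasts of $v$ and its parents. Draw each sample using a fresh uniform variable, and let $\theta_v$ collect the variables used at $v$. This is a system (4) realizing $P$.

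On the loop, $(x_i,x_j)$ has density $f_{i\to j}f_{j\to i}$. By (5) and (6), these two functions are causal on the two-cycle between $i$ and $j$. By Lemma 1, the conditional density of $\xi_j(t)$ given $(\xi_i^{t-1},\xi_j^{t-1})$ is $E_j^tf_{i\to j}/E_j^{t-1}f_{i\to j}$. Given $\xi_j^{t-1}$ alone, it is $E_j^tp_j/E_j^{t-1}p_j$. The $t$-th term of (1) is the expected logarithm of the ratio of these two densities. Each logarithm has an integrable negative part, so the sum telescopes to (7). ∎

**Lemma 3.** *Let $A$ be a loop matrix with $A^k=0$, and let the $w_j$ be independent. Then the solution of $x=Ax+w$ is realized on the loop with horizon $k$, using linear blocks and linear encodings.*

*Proof.* Put $L_{j,t}=A_{j+k-t}\cdots A_{j+1}$, a product of $k-t$ factors, and $\xi_j(t)=L_{j,t}x_j$. Then $\xi_j(0)=0$ and $\xi_j(k)=x_j$. Since $L_{j,t}A_j=L_{j-1,t-1}$,

$$\xi_j(t)=\xi_{j-1}(t-1)+L_{j,t}w_j.$$

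This is (4) with $\theta_j=w_j$. ∎
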